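# Cross-validation reverses the efficiency ranking of IPW-based estimators of conditional average treatment effect

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inverse probability weighting (IPW) estimators of a conditional average treatment effect can be ranked by their asymptotic variances. The nonparametrically estimated propensity score comes first, the semiparametric one second, and the parametric and true scores last. We ask whether this ranking survives when the bandwidth is chosen by leave-one-out cross-validation. The correlation that produces the efficiency gain turns out to enter the cross-validation criterion with the opposite sign. For Gaussian-based kernels and an explicit range of smoothness, we find the exact worst-case error of each cross-validated estimator, and the order is reversed in every dimension. For a fixed smooth effect we give a necessary and sufficient condition for the order to survive. With the Gaussian kernel, it holds exactly when there are at most two conditioning covariates. An explicit correction of the criterion is asymptotically optimal and restores the ranking.

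## 1. Introduction

Let $D\in\{0,1\}$ be a treatment and $Y=DY(1)+(1-D)Y(0)$ the observed outcome. Let $X=(Z^\top,U^\top)^\top\in\mathbb R^k$ be covariates with $(Y(0),Y(1))\perp D\mid X$. The conditional average treatment effect (CATE) is
$$\tau(z)=E\{Y(1)-Y(0)\mid Z=z\},\qquad z\in\mathbb R^l .$$
With $p(X)=P(D=1\mid X)$, it is the regression on $Z$ of the pseudo-outcome
$$\psi=\frac{DY}{p(X)}-\frac{(1-D)Y}{1-p(X)} .$$

Abrevaya et al. (2015) estimated $\tau$ by kernel smoothing of $\psi$, using a parametric (IPW-P) or nonparametric (IPW-N) estimate of $p$. Zhou and Zhu (2020) added a semiparametric estimator (IPW-S) for the model $p(X)=q(V^\top X)$. They compared all three with the estimator that uses the true score (IPW-O). Writing $\preceq$ for "at least as efficient as" and $\cong$ for equivalence, their ranking is
$$\text{IPW-N}\preceq\text{IPW-S}\preceq\text{IPW-P}\cong\text{IPW-O}.\tag{1}$$
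The gain of IPW-S requires $Z$ to be *affiliated* to the index, that is, to be among the arguments of $q$. As in Hirano et al. (2003), an estimated score can thus outperform the true one.

The ranking (1) concerns a common deterministic bandwidth, and Zhou and Zhu note that no data-driven choice is available for IPW-S and IPW-N. The obvious choice is to cross-validate the regression of the estimated pseudo-outcomes on $Z$. We ask what then becomes of (1).

For IPW-O, this is ordinary cross-validation, which is optimal (Härdle and Marron, 1985). Kennedy et al. (2017, Section 3.5) proposed the same device for doubly robust pseudo-outcomes. The guarantees of van der Laan and Dudoit (2003) concern a different scheme, in which nuisance functions are refitted in every training sample. Häggström and de Luna (2014) studied bandwidths for the unconditional effect.

The closest mathematical work is on regression with stationary correlated errors (Altman, 1990; Chu and Marron, 1991; Hart, 1991; Hall et al., 1995). It shows that cross-validation acquires a term proportional to $K(0)$ times the sum of the autocovariances. That mechanism is theirs, and so is the idea of correcting by an estimated covariance (see also Efron, 2004). Here the observations are independent, and the correlation is created by the estimator. We identify it, determine its consequences for (1), and obtain an exact worst-case error for which we know no counterpart in that literature.

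Let $\sigma^2$ be the integrated variance function of IPW-O, let $\Delta$ be the gain of another estimator over it, and put $\lambda=2K(0)/\|K\|_2^2$. For the usual kernels, $\lambda\ge2$. Our findings are as follows.

First, the error of the estimator is governed by $\sigma^2-\Delta$, but its cross-validation score is governed by $\sigma^2+(\lambda-1)\Delta$.

Second, for a fixed smooth CATE, the ranking survives in all models if and only if an explicit inequality for $\lambda$ holds. For the Gaussian kernel it holds when $l\le2$, and the ranking can be completely reversed when $l\ge3$.

Third, over a ball of smoothness $\gamma\le\gamma_0$, with $\gamma_0$ explicit, the worst-case error is exactly proportional to $\{\sigma^2+(\lambda-1)\Delta\}^{2\gamma/(2\gamma+l)}$. In this sense (1) is reversed in every dimension, and every strict gain becomes a strict loss.

Fourth, one correction term restores the ranking. It needs neither an outcome model nor knowledge of the affiliation. Fitting the score on an independent sample is not a remedy.

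Section 2 gives the procedure and the results, Section 3 evaluates the limits numerically, and Section 4 concludes. The conditions are listed in the Appendix and the proofs are in the Supplementary material.

## 2. Cross-validation procedure and asymptotic properties

### 2.1. Preliminaries

The data are $n$ independent copies of $(X,D,Y)$. For $A\in\{O,P,S,N\}$, let $\hat\psi_i^A$ be $\psi_i$ with $p(X_i)$ replaced by the corresponding score $\hat p_i$.

For IPW-S, $\hat p_i=\sum_{j\ne i}\hat H_{ij}D_j$ is the leave-one-out local polynomial fit on $\hat V^\top X$ with bandwidth $h_2$. We use local polynomials in place of a higher-order kernel to avoid boundary bias. Write $W=V^\top X\in\mathbb R^r$ for the index. IPW-N is the case $\hat V=V=I_k$. For IPW-O and IPW-P, set $\hat H=0$.

The estimator and its leave-one-out weights are
$$\hat\tau^A_h(z)=\frac{\sum_jK\{(Z_j-z)/h\}\hat\psi_j^A}{\sum_jK\{(Z_j-z)/h\}},\qquad S_{ij}=\frac{K_{ij}1\{j\ne i\}}{\sum_{a\ne i}K_{ia}},$$
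where $K_{ij}=K\{(Z_j-Z_i)/h\}$. For a weight function $w\ge0$ and $w_i=w(Z_i)$, define
$$\mathrm{ASE}_A(h)=\frac1n\sum_iw_i\{\hat\tau_h^A(Z_i)-\tau(Z_i)\}^2,\qquad
\mathrm{CV}_{A|A'}(h)=\frac1n\sum_iw_i\Big(\hat\psi_i^{A'}-\sum_jS_{ij}\hat\psi_j^A\Big)^2 .$$
The cross-validated bandwidth $\hat h_A$ minimises $\mathrm{CV}_{A|A}$ over a grid $\mathcal G_n$. Taking $A'=O$ or $P$ scores different estimators against common validation responses.

Let $f$ be the density of $Z$ and $m_j=E\{Y(j)\mid X\}$. Put $g=w/f$, $\nu=p(1-p)$ and
$$\zeta=\frac{DY}{p^2}+\frac{(1-D)Y}{(1-p)^2},\qquad \rho=E(\zeta\mid X)=\frac{m_1}{p}+\frac{m_0}{1-p},\qquad\bar\rho=E(\rho\mid W).$$
We call $Z$ affiliated if it is a linear function of $W$. This is the coordinate-free form of the condition $|Z\cap V^\top X|=l$ of Zhou and Zhu. Define
$$\sigma^2=E[g(Z)\{\psi-\tau(Z)\}^2],\qquad \Delta_A=E\{g(Z)\nu\bar\rho^{\,2}\}$$
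for $A\in\{S,N\}$ with $Z$ affiliated, and $\Delta_A=0$ in all other cases. Then $\sigma^2-\Delta_A$ is the integral against $w$ of the variance function of Zhou and Zhu. The ranking (1) becomes
$$\Delta_N\ge\Delta_S\ge\Delta_P=\Delta_O=0 .$$

All four estimators have the same integrated squared bias,
$$\mathcal B(h)=E[w(Z)\{\tau_h(Z)-\tau(Z)\}^2],\qquad \tau_h(z)=\frac{E[K\{(Z-z)/h\}\tau(Z)]}{E[K\{(Z-z)/h\}]}.$$

### 2.2. Asymptotic properties of the criterion

Put $R=\|K\|_2^2$, $\lambda=2K(0)/R$, $n_h=nh^l$, $\mathcal E(h)=\mathcal B(h)+1/n_h$ and
$$v_A=\sigma^2-\Delta_A,\qquad u_A=\sigma^2+(\lambda-1)\Delta_A .$$
The sequence $\varrho_n$ in (C5) bounds the squared remainder of the first stage.

**Theorem 1.** *Suppose (C1)–(C5) hold, and let $A'\in\{A,O,P\}$. Uniformly in $h\in\mathcal G_n$,*
$$\mathrm{ASE}_A(h)=\mathcal B(h)+\frac{Rv_A}{n_h}+o_p\{\mathcal E(h)+\varrho_n\},$$
$$\mathrm{CV}_{A|A'}(h)-c_{A'}=\mathcal B(h)+\frac{Ru_A}{n_h}+o_p\{\mathcal E(h)+\varrho_n\},$$
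*where $c_{A'}=n^{-1}\sum_iw_i\{\hat\psi_i^{A'}-\tau(Z_i)\}^2$ depends on neither $h$ nor $A$.*

**Remark 1.** An unusually large $D_i$ raises the fitted scores of the neighbours of $W_i$, and so moves their pseudo-outcomes against $\psi_i$. Under affiliation these neighbours lie in the same smoothing window, and the cancellation is the gain in (1). Cross-validation deletes $\hat\psi_i$ but keeps the offset in its neighbours. The prediction is therefore pushed away from the value it should predict. Without full affiliation, the neighbours are spread over many windows and both effects vanish.

### 2.3. The ranking for a fixed smooth effect

For $\gamma,L>0$, put $\theta=2\gamma/(2\gamma+l)$ and
$$\mathcal M_n(x)=\min_{h>0}\Big\{Lh^{2\gamma}+\frac{Rx}{nh^l}\Big\}=\frac{L^{1-\theta}(Rx/n)^\theta}{\theta^\theta(1-\theta)^{1-\theta}}.\tag{2}$$
The bias condition below is the usual one. It holds with $\gamma=s$ when $K$ has order $s$, $\tau$ and $f$ have $s$ continuous derivatives, and the leading bias does not vanish.

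**Theorem 2.** *Suppose (C1)–(C6) hold for a fixed model with $\mathcal B(h)\sim Lh^{2\gamma}$ as $h\to0$.*

*(1) In probability, $\hat h_A/\hat h_O\to(u_A/\sigma^2)^{1/(2\gamma+l)}$ and*
$$\frac{\mathrm{ASE}_A(\hat h_A)}{\mathrm{ASE}_O(\hat h_O)}\to\Phi(\Delta_A/\sigma^2),\qquad \Phi(x)=\frac{1+\{(1-\theta)\lambda-1\}x}{\{1+(\lambda-1)x\}^{1-\theta}} .$$

*(2) If $\lambda\le2+2\gamma/l$, then $\Phi$ is strictly decreasing on $[0,1]$, and the ranking (1) is preserved.*

*(3) Suppose $\lambda>2+2\gamma/l$, $Z$ is affiliated and $\Delta_S<\Delta_N$. After a large enough constant is added to both potential outcomes, IPW-N is strictly worse than IPW-S. If also $(1-\theta)\lambda^\theta>1$, then IPW-S is strictly worse than IPW-O.*

For the Gaussian kernel, $\lambda=2^{1+l/2}$ and $\gamma=2$. Part (2) applies for $l=1,2$, and both inequalities in part (3) hold for every $l\ge3$.

Even when the ranking is preserved, the cross-validation scores misreport it.

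**Corollary 1.** *Under the conditions of Theorem 2, let $\Delta_{A_1}>\Delta_{A_2}$ and $A'\in\{O,P\}$. Then*
$$P\Big\{\min_h\mathrm{CV}_{A_1|A'}(h)>\min_h\mathrm{CV}_{A_2|A'}(h)\Big\}\to1,$$
*although $\min_h\mathrm{ASE}_{A_1}/\min_h\mathrm{ASE}_{A_2}\to(v_{A_1}/v_{A_2})^\theta<1$ in probability.*

Thus choosing among the four estimators by this score selects a least efficient one, in every dimension.

### 2.4. The ranking in the worst case

A data-driven bandwidth is most useful when the bias does not follow a known power law. We now allow any bias below such a law.

Let $K$ be the product Gaussian-based kernel of even order $s$ (Wand and Schucany, 1990), the family used in the simulations of Zhou and Zhu. Its one-dimensional factor has Fourier transform
$$\hat K(t)=e^{-t^2/2}\sum_{j<s/2}\frac{(t^2/2)^j}{j!}=P(\chi^2_s>t^2).$$
Since $0<\hat K(t)<1$ for $t\ne0$, Parseval's identity gives $\lambda>2$.

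Let $t_0>0$ maximise $t^l[1-\{1-\hat K(t)\}^2]$, and put
$$\theta_0=1-\{1-\hat K(t_0)\}^2,\qquad\gamma_0(s,l)=\frac{l\theta_0}{2(1-\theta_0)} .$$
Numerically, $\gamma_0(2,1)\approx1.36$, $\gamma_0(2,2)\approx1.03$ and $\gamma_0(4,1)\approx2.33$.

Start from any model with constant CATE, and replace $Y(1)$ by $Y(1)+\delta(Z)$. The perturbation ranges over the local Nikolskii-type ball
$$\mathcal T_n=\big\{\delta:\ \sup|\delta|\le n^{-\theta/4},\ \ \mathcal B(h)\le Lh^{2\gamma}\text{ for all }h\le\max\mathcal G_n\big\}.$$
We say that an estimator has *worst-case error* $m_n$ if two statements hold:

- Along every sequence $\delta_n\in\mathcal T_n$, $\mathrm{ASE}\le\{1+o_p(1)\}m_n$.
- For every $\epsilon\in(0,1)$, some such sequence gives $\mathrm{ASE}/m_n\to1-\epsilon$ in probability.

**Theorem 3.** *Suppose (C1)–(C6) hold, $f$ has $s$ continuous derivatives and $\gamma\le\gamma_0(s,l)$. Then the cross-validated estimator $A$ has worst-case error*
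$$\mathcal M_n(u_A)=\Big\{1+(\lambda-1)\frac{\Delta_A}{\sigma^2}\Big\}^{\theta}\mathcal M_n(\sigma^2).$$
*In worst-case error, therefore,*
$$\text{IPW-O}\cong\text{IPW-P}\preceq\text{IPW-S}\preceq\text{IPW-N},$$
*with strict inequality exactly where the corresponding gains $\Delta_A$ differ. Moreover, $\gamma_0(s,l)\to\infty$ as $s\to\infty$.*

**Remark 2.** The last statement shows that every smoothness $\gamma$ is covered by all kernels of high enough order. The least favourable effects are finite sums of cosines, bounded in the Hölder norm of order $\gamma$. Cross-validation smooths them away completely.

### 2.5. Some further studies on the criterion

Let $\hat\zeta_i$ and $\hat\nu_i$ be $\zeta_i$ and $\nu_i$ evaluated at $\hat p_i$. Define
$$\mathrm{CV}^\dagger_A(h)=\mathrm{CV}_{A|A}(h)-\frac2n\sum_{i,j}w_iS_{ij}\,\hat\zeta_i\hat H_{ij}\hat\nu_j\hat\zeta_j,\tag{3}$$
and let $\hat h_A^\dagger$ minimise it over $\mathcal G_n$. The correction uses only the two sets of smoothing weights and quantities already computed.

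**Theorem 4.** *Suppose (C1)–(C5) hold with $\varrho_n=O\{\min_h\mathcal E(h)\}$. Then, whether or not $Z$ is affiliated,*
$$\mathrm{ASE}_A(\hat h_A^\dagger)\big/\min_{h\in\mathcal G_n}\mathrm{ASE}_A(h)\to1\quad\text{in probability},$$
*and the errors $\mathrm{ASE}_A(\hat h^\dagger_A)$ obey (1) up to factors $1+o_p(1)$. Under the conditions of Theorem 3, the corrected estimator has worst-case error $\mathcal M_n(v_A)$.*

One might instead try to remove the correlation by fitting the score on other data. This changes its sign, and the rate of convergence can be lost.

**Proposition 1.** *Under the conditions of Theorem 2, let the score for $A\in\{S,N\}$ be fitted on an independent sample of size $n$. Then Theorem 1, with $A'=A$, holds with $v_A$ replaced by $\sigma^2+\Delta_A$ and $u_A$ by $\sigma^2-(\lambda-1)\Delta_A$. If $(\lambda-1)\Delta_A>\sigma^2$, then, in probability,*
$$\hat h_A/\min\mathcal G_n\to1,\qquad \mathrm{ASE}_A(\hat h_A)\big/\min_h\mathrm{ASE}_A(h)\to\infty .$$

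## 3. Numerical illustration

The limits depend on the model through $x=\Delta_A/\sigma^2$, which need not be small. For a binary outcome with $m_0=m_1\equiv\mu$ and $p\equiv1/2$, IPW-N has $x=\mu$. Table 1 evaluates the formulas above; it is not a simulation.

**Table 1.** Limiting error relative to cross-validated IPW-O.

| Setting | $x=0.5$, CV | $x=0.5$, corrected | $x=0.9$, CV | $x=0.9$, corrected |
|---|---|---|---|---|
| Fixed effect, $s=\gamma=2$, $l=1$ | 0.69 | 0.57 | 0.50 | 0.16 |
| Fixed effect, $s=\gamma=2$, $l=2$ | 0.86 | 0.63 | 0.84 | 0.22 |
| Fixed effect, $s=\gamma=2$, $l=3$ | 1.02 | 0.67 | 1.13 | 0.27 |
| Fixed effect, $s=\gamma=2$, $l=4$ | 1.18 | 0.71 | 1.37 | 0.32 |
| Worst case, $s=2$, $\gamma=4/3$, $l=1$ | 1.60 | 0.60 | 2.03 | 0.19 |
| Worst case, $s=4$, $\gamma=2$, $l=1$ | 1.57 | 0.57 | 1.99 | 0.16 |

In the last row, with $x=0.9$, an estimator that could be six times better than IPW-O becomes twice as bad.

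## 4. Conclusion

The efficiency gained by estimating the propensity score and the distortion of cross-validation are governed by the same quantity, and affiliation switches both on together. The distortion can reverse the efficiency ranking, and the correction (3) removes it.

We have kept the first-stage bandwidth deterministic and assumed that the index density is bounded away from zero. For $\gamma>\gamma_0$, the proof gives $\mathcal M_n(u_A)$ only as an upper bound, and we have not determined the exact worst case there.

## Appendix: Technical conditions

Here $c$ and $C$ are positive constants. The conditions on $W$, $q$, $r$, $h_2$ and $s_2$ apply separately to IPW-S and IPW-N.

**(C1)** Unconfoundedness holds, $c\le p\le1-c$, $Y$ is bounded, $\tau$ is Hölder continuous of some positive order, and $v_A>0$. We allow $Y(1)$ to be replaced by $Y(1)+\delta_n(Z)$ with $\sup|\delta_n|\le n^{-c}$. In that case $\tau$ and $\mathcal B$ refer to the perturbed model, and $\sigma^2$ and $\Delta_A$ to the original one.

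**(C2)** $X$ has bounded support and a bounded density. The density $f$ is continuous and positive on its support $[0,1]^l$. The support of $W$ is compact and convex, and its density $f_W$ is continuous and positive there. The weight $w\not\equiv0$ is continuous, with compact support in $(0,1)^l$.

**(C3)** $p(X)=q(W)$, where $q$ has $s_2\ge1$ bounded derivatives on $\mathbb R^r$. The matrix $V$ has full rank, and $\hat V-V=O_p(n^{-1/2})$. For IPW-P, $\max_i|\hat p_i-p(X_i)|=O_p(n^{-1/2})$. Fitted scores are clipped to $[c/2,1-c/2]$.

**(C4)** $K$ is symmetric and continuous, $\int K=1$, $|K(x)|\le Ce^{-|x|}$ and $\lambda>1$. The first stage has degree $s_2-1$. Its kernel $\mathcal H\ge0$ is Lipschitz and supported in the unit ball, with $\mathcal H(0)>0$.

**(C5)** The grid has at most $(\log n)^C$ points. Its extreme points $\underline h$ and $\bar h$ satisfy $\bar h\le n^{-c}$, $n\underline h^l\ge n^c$ and $h_2=o(\underline h)$. For some $\varrho_n\to0$,
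$$h_2^{s_2}+\frac{\log n}{nh_2^{\max(r,2)}}+n^{-1/2}=o(\varrho_n^{1/2}).$$

**(C6)** $\varrho_n=n^{-\theta}$, the ratios of consecutive grid points tend uniformly to one, and $\underline h\ll n^{-1/(2\gamma+l)}\ll\bar h$.

The undersmoothing $h_2=o(h)$ is also imposed by Zhou and Zhu. Conditions (C5) and (C6) are compatible whenever $s_2\ge\gamma$ and $\max(r,2)<l+\gamma$: take $h_2=n^{-1/(2\gamma+l)-2\eta}$ and $\underline h=n^{-1/(2\gamma+l)-\eta}$ with $\eta>0$ small.

## Supplementary material: proofs

Write $\langle x,y\rangle=n^{-1}x^\top y$, $\|x\|^2=\langle x,x\rangle$, $\Lambda=\mathrm{diag}(w_i)$, $d_i=D_i-p(X_i)$ and $n_2=nh_2^r$. Let $H$ be $\hat H$ computed with the true $V$. Rows of $S$ with $w_i=0$ are set to zero. All order symbols are uniform in $h\in\mathcal G_n$. A perturbation $\delta_n$ changes $\psi$, $\zeta$ and $\rho$ by $o(1)$ uniformly, so it does not affect the limits of the averages below.

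### S.1. Four lemmas

**Lemma 1.** *With probability tending to one, every $W_i$ has at most $Cn_2$ sample points within distance $2h_2$, and $|H_{ij}|\le Cn_2^{-1}1\{|W_i-W_j|\le h_2\}$. Moreover:*

*(a) $|\hat H_{ij}-H_{ij}|\le o_p(1)\,n_2^{-1}1\{|W_i-W_j|\le2h_2\}$ uniformly in $i,j$, and $\max_i|\hat p_i-p(X_i)|=o_p(1)$;*

*(b) $\max_i|\hat\psi_i-\psi_i+\zeta_i(Hd)_i|=o_p(\varrho_n^{1/2})$;*

*(c) $\|H^\top\phi-\bar\rho\|=o_p(1)$ for $\phi=\rho$ and for $\phi=\zeta$.*

*Proof.* Let $\pi$ be the vector of monomials of degree less than $s_2$. For a matrix $V'$, put $x_{ij}=V'^\top(X_j-X_i)/h_2$. The weights are, for $j\ne i$,
$$H_{ij}(V')=n_2^{-1}\pi(0)^\top\Omega_i^{-1}\pi(x_{ij})\mathcal H(x_{ij}),\qquad\Omega_i=n_2^{-1}\sum_{j\ne i}(\pi\pi^\top\mathcal H)(x_{ij}).$$
At $V'=V$, Bernstein's inequality gives the neighbour count and
$$\Omega_i=\int(\pi\pi^\top\mathcal H)(x)f_W(W_i+h_2x)\,dx+o_p(1)$$
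uniformly in $i$. A convex body satisfies an interior cone condition, so these matrices are uniformly positive definite. This bounds $H$.

On a ball $|V'-V|\le Cn^{-1/2}$, the $x_{ij}$ move by $O(n^{-1/2}/h_2)=o(1)$. Hence $H_{ij}(V')$ is Lipschitz there, with constant $C(h_2n_2)^{-1}1\{|W_i-W_j|\le2h_2\}$. This gives the first part of (a).

Polynomial reproduction gives
$$\sum_jH_{ij}(V')p(X_j)=p(X_i)+O(h_2^{s_2}+n^{-1/2}).$$
Apply Hoeffding's inequality given the covariates, with a union bound over $i$ and an $n^{-2}$-net of the ball. It yields
$$\max_i|(Hd)_i|^2=O_p\Big(\frac{\log n}{n_2}\Big),\qquad \sup_{V'}\max_i|(\{H(V')-H\}d)_i|=O_p\Big(\frac{\sqrt{\log n}}{nh_2^{1+r/2}}\Big).$$
So the fitted scores are uniformly consistent, and clipping is inactive with probability tending to one. Since $\partial\psi/\partial p=-\zeta$ and $1+r/2\le\max(r,2)$, a Taylor expansion and (C5) give (b).

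For (c), all but $o_p(n)$ of the $W_j$ are more than $2h_2$ from the boundary. For these, uniformly,
$$(H^\top\phi)_j=\frac1{n_2f_W(W_j)}\sum_{i\ne j}\mathcal H^*(x_{ij})\phi_i+o_p(1),$$
where $\mathcal H^*=\pi(0)^\top(\int\pi\pi^\top\mathcal H)^{-1}\pi\mathcal H$ integrates to one. Given $W_j$, the leading term has variance $O(1/n_2)$. Its mean tends to $\bar\rho(W_j)$ in $L^1$, by continuity of translation applied to $\bar\rho f_W$. The entries of $H^\top\phi$ are bounded, so (c) follows. ∎

Call a matrix *regular* if it depends only on $Z_1,\dots,Z_n$, its entries are $O(1/n_h)$, and its absolute row and column sums are $O(1)$. Such a matrix has bounded operator norm. Put $b_i=\sum_jS_{ij}\{\tau(Z_j)-\tau(Z_i)\}$.

**Lemma 2.** *With probability tending to one, $S$, $\Lambda S$, $S^\top\Lambda S$ and $\Lambda SS^\top\Lambda$ are regular, and uniformly in $i,j$,*
$$n_h(\Lambda S)_{ij}=g(Z_i)K_{ij}+o(1)\ \ (i\ne j),\qquad n_h(S^\top\Lambda S)_{ij}=g(Z_i)(K*K)\Big(\frac{Z_i-Z_j}h\Big)+o(1).\tag{4}$$
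*Also $\langle b,\Lambda b\rangle=\mathcal B(h)+o_p\{\mathcal E(h)\}$.*

*Proof.* Since $n_h\ge n^c$, Bernstein's inequality applies simultaneously to all $i$, $j$ and $h$. It gives $\sum_j|K_{ij}|\le Cn_h$, and $\sum_{j\ne i}K_{ij}=n_h\{f(Z_i)+o(1)\}$ when $w_i>0$. It also gives
$$n_h^{-1}\sum_a(w/f^2)(Z_a)K_{ai}K_{aj}=g(Z_i)(K*K)\{(Z_i-Z_j)/h\}+o(1).$$
Regularity and (4) follow.

For $w_i>0$ we can write $b_i=\{1+o_p(1)\}\{\tau_h(Z_i)-\tau(Z_i)+\beta_i\}$. Here $\beta_i$ is the centred average of $K_{ij}\{\tau(Z_j)-\tau(Z_i)\}$ over $j\ne i$, divided by $E(K_{ij}\mid Z_i)$. By (C1), $E(\beta_i^2\mid Z_i)\le Cn^{-c'}/n_h$ for some $c'>0$.

The average of $w_i\{\tau_h(Z_i)-\tau(Z_i)\}^2$ has mean $\mathcal B(h)$ and variance at most $C\mathcal B(h)/n\le Ch^l\mathcal E(h)^2$. Markov's and Chebyshev's inequalities, summed over the grid, finish the proof. ∎

**Lemma 3.** *Let $T$ be $\Lambda S$ or its transpose, with $\kappa=K(0)$, or let $T=S^\top\Lambda S$, with $\kappa=R$. For $\phi=\rho$ or $\zeta$, put*
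$$\Gamma_{ij}=\phi_iH_{ij}\nu_j\phi_j,\qquad\Gamma'_{ij}=\phi_i\phi_j\sum_aH_{ia}H_{ja}\nu_a .$$
*Then $n^{-1}\sum_{i\ne j}T_{ij}\Gamma_{ij}$ and $n^{-1}\sum_{i\ne j}T_{ij}\Gamma'_{ij}$ both equal $\{\kappa\Delta_A+o_p(1)\}/n_h$.*

*Proof.* By Lemma 1, both $\Gamma$ and $\Gamma'$ have entries bounded by $Cn_2^{-1}1\{|W_i-W_j|\le2h_2\}$, and they have bounded absolute row sums.

Suppose $Z$ is affiliated. In every nonzero term, the points $Z_i$, $Z_j$ and $Z_a$ are within $O(h_2)=o(h)$ of each other. By (4), we may replace $n_hT_{ij}$ by $\kappa g(Z_j)$ in the first sum and by $\kappa g(Z_a)$ in the second. Restoring the diagonal of $\Gamma'$ costs $O(1/n_2)$. The two sums, multiplied by $n_h$, become
$$\frac\kappa n\sum_jg(Z_j)\nu_j\phi_j(H^\top\phi)_j+o_p(1),\qquad\frac\kappa n\sum_ag(Z_a)\nu_a(H^\top\phi)_a^2+o_p(1).$$
Since $g(Z)\nu$ is a function of $W$, Lemma 1(c) shows that both tend to $\kappa\Delta_A$.

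Suppose $Z$ is not affiliated. Then some coordinate of $Z$ has a bounded joint density with $W$. The expected number of pairs with $|W_i-W_j|\le2h_2$ and $|Z_i-Z_j|\le\bar h^{1/2}$ is therefore $O(nn_2\bar h^{1/2})=o(nn_2)$. For pairs with $|Z_i-Z_j|>\bar h^{1/2}$, (4) gives $n_hT_{ij}=o(1)$. Both sums are thus $o_p(1/n_h)$. ∎

Now put
$$\xi_i=E(\psi_i\mid X_i)-\tau(Z_i),\qquad\varepsilon_i=\psi_i-E(\psi_i\mid X_i),\qquad y_i=\varepsilon_i-\zeta_i(Hd)_i,\qquad e=\xi+y .$$
For IPW-O and IPW-P we take $H=0$. Let $y'$ and $e'$ be the corresponding vectors for $A'$. Write $\mathbf X$ for all the covariates. Since $H_{ii}=0$, we have $E(y\mid\mathbf X)=0$.

**Lemma 4.** *If $T$ is regular and the vector $x$ depends only on $h$ and $Z_1,\dots,Z_n$, then $\langle x,e\rangle=o_p(\|x\|^2+1/n_h)$ and*
$$\langle e',Te\rangle=\frac1n\sum_iT_{ii}E(\xi_i^2\mid Z_i)+\frac1n\sum_{i,j}T_{ij}E(y_i'y_j\mid\mathbf X)+o_p(1/n_h).$$

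*Proof.* We use the Efron–Stein inequality (Boucheron et al., 2013, Theorem 3.1). For a function $Q$ of independent variables, it states that $\mathrm{Var}\,Q\le\frac12\sum_aE(Q-Q^{(a)})^2$, where $Q^{(a)}$ has the $a$th variable resampled.

Condition on $\mathbf X$, on the events of Lemmas 1 and 2. Resampling $(D_a,Y_a)$ changes $y_i$ and $y_i'$ by at most $CJ_{ia}$, where $J_{ia}=1\{i=a\}+|H_{ia}|$. The matrix $J$ has bounded row and column sums. Hence, for any vector $x$ determined by $\mathbf X$,
$$E\{(x^\top y)^2\mid\mathbf X\}\le C\sum_a\Big(\sum_i|x_i|J_{ia}\Big)^2\le C\sum_ix_i^2 .\tag{5}$$
In particular, each entry of $Ty$ and $T^\top y'$ has conditional second moment $O(1/n_h)$.

For $Q=y'^\top Ty$,
$$|Q-Q^{(a)}|\le C\sum_iJ_{ia}\{|(Ty)_i|+|(T^\top y'^{(a)})_i|\}.$$
So $\mathrm{Var}(Q/n\mid\mathbf X)\le C/(nn_h)=Ch^l/n_h^2$.

Given the $Z_i$, the $\xi_i$ are independent, centred and bounded. The same two bounds therefore hold for $\xi$, with $J=I$. By (5), the cross term $\langle\xi,Ty\rangle$ has conditional second moment at most $C\|T^\top\xi\|^2/n$, whose mean given the $Z_i$ is $O(h^l/n_h^2)$. The other cross term is treated in the same way. Finally, the linear terms have second moment at most
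$$C\|x\|^2/n\le Ch^l(\|x\|^2+1/n_h)^2 .$$
Chebyshev's inequality concludes the proof, since $\sum_{h\in\mathcal G_n}h^l\to0$. ∎

### S.2. Proof of Theorem 1

We first compute the covariances. We have $E(\varepsilon_id_i\mid\mathbf X)=\nu_i\rho_i$. Take $\phi=\rho$ in Lemma 3. For $i\ne j$, independence gives $E(\varepsilon_iy_j\mid\mathbf X)=-\Gamma_{ji}$.

In the expansion of $E\{\zeta_i\zeta_j(Hd)_i(Hd)_j\mid\mathbf X\}$, a term containing $d_ad_{a'}$ survives only if $a=a'$ or $(a,a')=(j,i)$. Therefore
$$E(y_iy_j\mid\mathbf X)=-\Gamma_{ij}-\Gamma_{ji}+\Gamma'_{ij}+O(|H_{ij}H_{ji}|),\qquad E(y_i^2\mid\mathbf X)=E(\varepsilon_i^2\mid X_i)+O(1/n_2).\tag{6}$$
These covariances have bounded absolute row sums, and the error terms have absolute row sums $O(1/n_2)$.

The matrix $\Lambda S$ has zero diagonal, while $n_h(S^\top\Lambda S)_{ii}=Rg(Z_i)+o(1)$. Lemmas 3 and 4 and the law of large numbers now give
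$$\langle Se,\Lambda Se\rangle=\frac{R(\sigma^2-\Delta_A)+o_p(1)}{n_h},\qquad\langle e',\Lambda Se\rangle=\frac{-K(0)\Delta_A+o_p(1)}{n_h},\tag{7}$$
and $\|S^\top\Lambda e'\|^2=O_p(1/n_h)$. In the second formula of (7), the coefficient is $-1-1+1$ when $A'=A$. It is $-1$ when $A'\in\{O,P\}$.

By Lemma 1(b), or by (C3) for IPW-P, we have $\hat\psi^A=\tau+e+\eta$ with $\|\eta\|^2=o_p(\varrho_n)$. Likewise $\hat\psi^{A'}=\tau+e'+\eta'$. Where $w_i>0$, the leave-one-out errors form the vector $a=b+Se+S\eta$.

By Lemmas 2 and 4, both $\langle S^\top\Lambda b,e\rangle$ and $\langle\Lambda b,e'\rangle$ are $o_p(\mathcal E)$. Together with (7) and the Cauchy–Schwarz inequality, this gives
$$\langle a,\Lambda a\rangle=\mathcal B(h)+Rv_A/n_h+o_p(\mathcal E+\varrho_n).$$
Restoring observation $i$ changes the estimate at $Z_i$ by $O(1/n_h)$, so $\mathrm{ASE}_A$ has the same expansion.

Finally,
$$\mathrm{CV}_{A|A'}-c_{A'}=\langle a,\Lambda a\rangle-2\langle e',\Lambda Se\rangle-2\langle e',\Lambda b\rangle-2\langle S^\top\Lambda e',\eta\rangle-2\langle\eta',\Lambda a\rangle .$$
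The last three terms are $o_p(\mathcal E+\varrho_n)$. Since $Rv_A+2K(0)\Delta_A=Ru_A$, the theorem follows. ∎

### S.3. Proofs of Theorem 2 and Corollary 1

Let $h_*$ attain the minimum in (2) at $x=u_A$. At $h=th_*$,
$$Lh^{2\gamma}=(1-\theta)t^{2\gamma}\mathcal M_n(u_A),\qquad Ru_A/n_h=\theta t^{-l}\mathcal M_n(u_A).\tag{8}$$
By Theorem 1 and (C6), $\mathrm{CV}_{A|A'}-c_{A'}$ equals the sum of these two terms up to a uniform factor $1+o_p(1)$. The sum has a well-separated minimum at $t=1$. Hence $\hat h_A/h_*\to1$ and
$$\mathrm{ASE}_A(\hat h_A)=\{1-\theta+\theta v_A/u_A+o_p(1)\}\mathcal M_n(u_A).$$
Dividing by the same expression for IPW-O proves part (1).

In the same way, the minimal centred score is $\{1+o_p(1)\}\mathcal M_n(u_A)$ and the minimal error is $\{1+o_p(1)\}\mathcal M_n(v_A)$. This proves Corollary 1.

Differentiation shows that $\Phi'(x)$ has the sign of
$$\{(1-\theta)\lambda-1\}(\lambda-1)x-1 .$$
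This is negative throughout $[0,1)$ exactly when $\lambda\le(2-\theta)/(1-\theta)=2+2\gamma/l$, which proves part (2). Otherwise $\Phi$ is strictly increasing near $1$.

Under affiliation, $v_A=E[g(Z)\{\psi-\tau(Z)-\bar\rho d\}^2]$. Adding $\mu$ to both potential outcomes adds $\mu d/\nu$ to $\psi$ and $\mu/\nu$ to $\bar\rho$. Thus $\tau$, $v_S$ and $v_N$ are unchanged, while $\sigma^2\to\infty$ as $\mu\to\infty$. The ratios $\Delta_S/\sigma^2<\Delta_N/\sigma^2$ therefore both tend to $1$. Since $\Phi(1)=(1-\theta)\lambda^\theta$, part (3) follows. ∎

### S.4. Proof of Theorem 3

Write $\mathcal M=\mathcal M_n(u_A)$, and let $h_*$ be as in (8).

*Upper bound.* Compare $\hat h_A$ with the grid point nearest to $h_*$. Theorem 1 gives
$$\mathcal B(\hat h_A)+Ru_A/(n\hat h_A^l)\le\{1+o_p(1)\}\mathcal M .$$
Since $v_A\le u_A$, the same bound holds for $\mathrm{ASE}_A(\hat h_A)$.

For the lower bound, we construct a bias curve that stays below $Lh^{2\gamma}$ and makes the criterion prefer $h\gg h_*$.

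*Step 1: a family of curves.* Put $F_0(t)=\{1-\hat K(e^t)\}^2$. Then $F_0=G^2$, where $G$ is the distribution function of $\frac12\log\chi_s^2$. The density $G'\propto\exp(st-e^{2t}/2)$ is log-concave.

Convolutions of log-concave functions are log-concave (Prékopa, 1973). In particular, the distribution and survival functions of a log-concave density are log-concave. So $F_0'=2GG'$ is log-concave, as is the density of
$$F_\alpha(t)=\int_0^1F_0(t+\alpha x)\,dx,\qquad\alpha\ge0 .$$
Thus $F_\alpha$ and $1-F_\alpha$ are both log-concave.

The hazard $F_\alpha'/(1-F_\alpha)$ is analytic and increases from $0$ to $\infty$. It equals $l$ at a unique point $t^*_\alpha$, which depends continuously on $\alpha$. Put $\theta_\alpha=1-F_\alpha(t^*_\alpha)$. At $\alpha=0$ this is the number $\theta_0$ of Section 2.4. For $\alpha>0$,
$$\theta_\alpha=F_\alpha'(t^*_\alpha)/l\le1/(\alpha l).$$
Since $\gamma\le\gamma_0$ means $\theta\le\theta_0$, some $\alpha$ has $\theta_\alpha=\theta$.

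For this $\alpha$, the slopes of $\log F_\alpha$ and $\log(1-F_\alpha)$ at $t^*_\alpha$ are $l\theta/(1-\theta)=2\gamma$ and $-l$. By concavity, for all $t$,
$$F_\alpha(t^*_\alpha+t)\le(1-\theta)e^{2\gamma t},\qquad1-F_\alpha(t^*_\alpha+t)\le\theta e^{-lt}.$$

Given $\epsilon$, choose an integer $M$ with $(1-\epsilon)e^{2\gamma\alpha/M}<1$, and put
$$F(t)=\frac1M\sum_{m=1}^MF_0(t^*_\alpha+t+\alpha m/M).$$
This Riemann sum lies between $F_\alpha(t^*_\alpha+t)$ and $F_\alpha(t^*_\alpha+t+\alpha/M)$. Therefore
$$F(t)\le e^{2\gamma\alpha/M}(1-\theta)e^{2\gamma t},\qquad1-F(t)\le\theta e^{-lt}.\tag{9}$$

*Step 2: an effect with this bias curve.* Let
$$\omega_m=h_*^{-1}e^{t^*_\alpha+\alpha m/M},\qquad\delta_n(z)=\Big\{\frac{2(1-\epsilon)\mathcal M}{M\,Ew(Z)}\Big\}^{1/2}\sum_{m=1}^M\cos(\omega_mz_1).$$
Fix $\omega=\omega_m$ and put $t=h\omega$. Uniformly in $h\le\bar h$ and in $z$ in the support of $w$,
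$$\int K(x)(e^{\mathrm itx_1}-1)\{f(z+hx)-f(z)\}\,dx=o\{\min(1,t^s)\}.$$
To see this, extend $f$ smoothly beyond the cube, at a cost $O(e^{-c/h})$. For $t\ge1$ the integral is $O(h)$. For $t\le1$, the factor multiplying $K$ vanishes at $0$ and has $s$th derivatives $O\{ht^{s-1}(1+|x|)\}$. As $K$ has order $s$, the integral is $O(ht^{s-1})=O(t^s/\omega)$.

Since $1-\hat K(t)\asymp\min(1,t^s)$, the smoothing bias of $\cos(\omega z_1)$ is
$$-\{1-\hat K(h\omega)\}\{\cos(\omega z_1)+o(1)\}.$$
By the Riemann–Lebesgue lemma, the $M$ cosines are asymptotically orthogonal under the weight $wf$, with squared norms tending to $Ew(Z)/2$. Hence, uniformly in $h\le\bar h$,
$$\mathcal B(h)=\{1+o(1)\}(1-\epsilon)\mathcal M\,F\{\log(h/h_*)\}.$$
Also $\sup|\delta_n|=O(n^{-\theta/2})$. By (8) and the first inequality in (9), $\delta_n\in\mathcal T_n$ for large $n$.

*Step 3: the selected bandwidth.* Put $t=\log(h/h_*)$. By Theorem 1, $(\mathrm{CV}_{A|A}-c_A)/\mathcal M$ equals, up to a uniform factor $1+o_p(1)$,
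$$(1-\epsilon)F(t)+\theta e^{-lt}\ \ge\ 1-\epsilon+\epsilon\theta e^{-lt}.$$
The inequality is the second one in (9). At $h=\bar h$, the left side tends to $1-\epsilon$. It follows that $\hat h_A/h_*\to\infty$ in probability. At $\hat h_A$, the variance term is then $o_p(\mathcal M)$ and $F\to1$, so $\mathrm{ASE}_A(\hat h_A)/\mathcal M\to1-\epsilon$.

*The limit of $\gamma_0$.* As $s\to\infty$, $\frac12\log(\chi_s^2/s)\to0$ in probability. For fixed $\eta\in(0,1)$, the distance between the $\eta/2$- and $\eta$-quantiles of $F_0$ therefore tends to zero. The average hazard between them tends to infinity. As the hazard is increasing, $1-\theta_0=F_0(t_0^*)<\eta$ for large $s$. Thus $\theta_0\to1$ and $\gamma_0\to\infty$. ∎

### S.5. Proofs of Theorem 4 and Proposition 1

By Lemma 1(a), removing the hats in the correction term of (3) changes it by $o_p(1/n_h)$. By Lemma 3, with $T=\Lambda S$ and $\phi=\zeta$, the amount subtracted is $\{2K(0)\Delta_A+o_p(1)\}/n_h$. Hence
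$$\mathrm{CV}_A^\dagger(h)-c_A=\mathcal B(h)+Rv_A/n_h+o_p\{\mathcal E(h)+\varrho_n\}.$$
When $\varrho_n=O(\min_h\mathcal E)$, both this expression and $\mathrm{ASE}_A(h)$ equal $\{1+o_p(1)\}\{\mathcal B(h)+Rv_A/n_h\}$, because $v_A>0$. This proves optimality. The ranking follows because $\min_h\{\mathcal B(h)+Rv/n_h\}$ increases with $v$. The worst-case statement is the argument of S.4 with $v_A$ in place of $u_A$.

For Proposition 1, index the columns of $H$, and the vector $d$, by the second sample. The proofs of Lemmas 1 and 4, and of the assertion about $\Gamma'$ in Lemma 3, are unchanged, with $2n$ variables now resampled.

Given all the covariates, $d$ is independent of $(\varepsilon,\zeta)$. So (6) becomes $E(y_iy_j\mid\mathbf X)=\Gamma'_{ij}$ for $i\ne j$, and $-\Delta_A$ is replaced by $+\Delta_A$ in both formulas of (7). This gives the two expansions.

Suppose $u=\sigma^2-(\lambda-1)\Delta_A<0$. The centred criterion is at least $\{Ru-o_p(1)\}/n_h-o_p(\varrho_n)$ at every $h$. At $\underline h$ it equals $\{Ru+o_p(1)\}/(n\underline h^l)$, because $\mathcal B(\underline h)+\varrho_n=o\{1/(n\underline h^l)\}$. Therefore $\hat h_A/\underline h\to1$. The resulting error has order $1/(n\underline h^l)$, which is of larger order than the minimal error $n^{-\theta}$. ∎
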